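# Multinomial Logistic Regression with Arbitrarily Many Categories: Optimal Rates against the Best Symmetric Procedure

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consistency theory for multinomial logistic regression asks the number of categories $k$ to be small relative to the sample size $n$, and without further structure no method is consistent otherwise. We show that the best attainable risk can nevertheless be reached for every $k$. The benchmark is the best procedure that treats the categories symmetrically, chosen with full knowledge of the true distribution. For $d\ge1$ bounded covariates, bounded slopes, arbitrary intercepts and an unknown design, the minimax regret against this benchmark is $\min\{k/n,\,n^{-2/(d+3)}\}$ up to logarithmic factors. For every bounded kernel, the regret is $O(1/\log n)$ uniformly in $k$ and in the dimension, and this order cannot be improved. For $\beta$-Hölder regression functions, the exact order is $(\log n)^{-2\beta/d}$. The bounds that are uniform in $k$ are attained by empirical Bayes rules that extend the Good–Turing formula to regression.

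**Key words and phrases:** Compound decision; Diverging number of categories; Empirical Bayes; Good–Turing estimator; Kernel learning; Minimax regret.

## 1. Introduction

Multinomial logistic regression (MLR) is routinely applied to responses such as keywords, products and species. The number of distinct labels in such data keeps growing with the sample, and many labels are seen only once or twice. Motivated by these applications, Fu, Chen, Liu and Ye (2023) introduced the simplex-based MLR (SMLR), which needs no reference category and handles all labels alike. They state consistency results under $dk=o(n)$ for the linear model and under $k=o(n)$ for the kernel model.

Some restriction is unavoidable if the goal is consistency. Even without covariates, the minimax Kullback–Leibler risk stays away from zero once $k$ is of order $n$. Bounds with a mild dependence on $k$ are available under norm constraints (Lei et al., 2019), but a fixed bound on the joint norm of all regression functions forces most categories to be nearly identical. These results do not say how one should fit a model with a long tail of rare and different categories, or how much of the error is then avoidable.

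Without covariates, this question has a good answer. Following Robbins (1951), Orlitsky and Suresh (2015) compared an estimator with an oracle that knows the distribution up to relabeling. They showed that variants of the Good–Turing estimator (Good, 1953) have vanishing regret for every alphabet size. Han, Niles-Weed, Shen and Wu (2025) obtained the nearly optimal bound $\min\{k/n,n^{-2/3}\}\log^{14}(nk)$ under Poisson sampling. Among their open problems are fixed sample sizes, bounds free of $k$, and prediction from a context. Falahatgar et al. (2020) considered discrete contexts. We know of no corresponding result for a regression model with general covariates.

Our first aim is to determine the optimal regret for linear MLR. It grows like $k/n$ until $k$ reaches about $n^{(d+1)/(d+3)}$, and then stops growing, up to logarithmic factors. One estimator attains the limiting rate $n^{-2/(d+3)}$ for all $k$, at a fixed sample size and without knowing the covariate distribution.

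Our second aim is to let the number of covariates diverge as well. We bound the regret by the metric entropy of the class of regression functions, and prove matching lower bounds for kernel and Hölder classes. As a consequence, growth conditions on $k$ can be dropped altogether. A single procedure is consistent along every sequence of kernel MLR models along which any symmetric procedure is consistent.

The proofs follow the plan of Han et al. (2025), who pass from the oracle to a rule that treats each category separately and then estimate that rule. We use their idea of comparing the two oracles through additional Poisson observations, and the permanent argument of Han and Niles-Weed (2024). With covariates, each category yields a point process instead of a count, and its law depends on an unknown design and an unknown softmax normalizer. The main new tool is a Bernstein-type inequality on Poisson space (Lemma 4). It plays the role of the Hellinger-to-regret inequality of Jiang and Zhang (2009), and it holds for every design.

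Section 2 reviews the model and defines the benchmark. Section 3 constructs the estimators, Section 4 states the results, and Section 5 concludes. All proofs are in the Supplementary Material.

Throughout, $L=\log n$ and $n$ is sufficiently large. Constants $c,C$ may depend on the function class, but never on $n$, $k$, the true parameters or the design. We write $a\lesssim b$ if $a\le CL^Cb$. For nonnegative functions on a measure space, put
$$h^2(a,b)=\int(\sqrt a-\sqrt b)^2,\qquad D(a\|b)=\int\ell(a,b),\qquad \ell(a,b)=a\log\frac ab-a+b .$$
For probability densities, $D$ is the Kullback–Leibler divergence.

## 2. Review of MLR Models and Symmetric Procedures

We observe $n$ independent copies of $(X,Y)\in\mathcal X\times\{1,\dots,k\}$, where $X\sim P$ and
$$\Pr(Y=j\mid X=x)=\pi_j(x)=\frac{\alpha_je^{f_j(x)}}{Z(x)},\qquad Z(x)=\sum_{l=1}^k\alpha_le^{f_l(x)}. \tag{2.1}$$
The design $P$ and the probability vector $\alpha$ are arbitrary, and zero weights are allowed. Each $f_j$ belongs to a known class $\mathcal F$ of functions bounded in absolute value by $B>0$. Let $\mathcal M_k(\mathcal F)$ be the set of all such laws. We consider three classes.

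* The linear class $\mathcal F_d$ consists of $x\mapsto\theta^\top x$ with $\|\theta\|\le B$, on the unit ball of $\mathbb R^d$.
* The kernel class $\mathcal F_{\mathcal K}$ is the ball of radius $B$ in a separable reproducing kernel Hilbert space with $\mathcal K(x,x)\le1$.
* The Hölder class $\mathcal F_{\beta,d}$ is the ball of radius $B$ in $C^\beta([0,1]^d)$, where $\beta>0$.

For positive weights, (2.1) is a reparametrization of the SMLR model. The norm bound applies to each category separately, so the kernel class covers the jointly bounded classes of Fu et al. (2023, Section 4.3).

A procedure $\widehat\pi$ maps the sample to conditional probabilities. Its risk is the expected excess logistic loss
$$\mathcal R(\widehat\pi)=E\,D\big(\pi(X)\,\|\,\widehat\pi(X)\big),$$
where $X$ is a new covariate. We call $\widehat\pi$ *symmetric* if permuting the labels in the sample permutes the output in the same way. Ridge-penalized SMLR is symmetric, because every permutation of the simplex vertices is induced by an orthogonal map. Sum-to-zero MLR with a lasso, group or pairwise fusion penalty is also symmetric when ties are treated symmetrically. Define
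$$\operatorname{Reg}(\widehat\pi)=\mathcal R(\widehat\pi)-\inf_{\widetilde\pi\text{ symmetric}}\mathcal R(\widetilde\pi),\qquad \operatorname{Reg}_{n,k}(\mathcal F)=\inf_{\widehat\pi}\sup_{\mathcal M_k(\mathcal F)}\operatorname{Reg}(\widehat\pi).$$
The first infimum is taken separately for each true law. The competitor may therefore use $P$ and the entire unordered list of true parameters.

A symmetric procedure uses the labels only through their *pattern*, the partition of the sample that they induce. It assigns probabilities to the observed categories and to the outcome "new category", and splits the latter equally among the unseen labels. We call such an assignment a *pattern rule*. A pattern rule can be used for any $k$, renormalizing it if all $k$ labels have been seen.

**Proposition 1.** *The quantity $\operatorname{Reg}_{n,k}(\mathcal F)$ is nondecreasing in $k$. Let $K=2n^4$, and suppose that a symmetric procedure has regret at most $r$ for all laws in $\mathcal M_K(\mathcal F)$ with $\min_j\alpha_j\ge n^{-6}/2$. Then one pattern rule has regret at most $r+CL/n$ on $\mathcal M_k(\mathcal F)$ for every $k$. For $\mathcal F_d$, it suffices to consider those laws whose intercepts and slopes have been rounded to fixed grids of mesh $n^{-3}$.*

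We may therefore work with exactly $K$ labels, most of them unseen.

## 3. Empirical Bayes MLR

### 3.1 Methodology

Set aside the first $\lceil\sqrt n\rceil$ observations. Let $t=n-\sqrt nL$, draw $n'\sim\operatorname{Poisson}(t)$, and take the next $n'$ observations. If too few are available, output the uniform distribution. Averaging the final output over $n'$ removes the randomization without increasing the risk.

Let $\xi_j$ be the collection of covariates with label $j$ among these $n'$ observations. The $\xi_j$ are independent Poisson processes with intensity measures $t\pi_j\,dP$, which we write as $\lambda_j\,d\mu$. Here $\mu=P$, except for a small adjustment made in the linear case.

Let $N(\xi)$ be the number of points of $\xi$, and let $|\lambda|=\int\lambda\,d\mu$. With respect to $d\xi=\sum_N\mu^{\otimes N}/N!$, the process with intensity $\lambda$ has density
$$p_\lambda(\xi)=e^{-|\lambda|}\prod_{x\in\xi}\lambda(x).$$
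For a prior $H$ on intensities, put $p_H=\int p_\lambda\,H(d\lambda)$. The posterior mean of $\lambda$ is
$$r_H(\xi)(x)=\frac{p_H(\xi+\delta_x)}{p_H(\xi)}, \tag{3.1}$$
where $\xi+\delta_x$ is $\xi$ with the point $x$ added. If $\mathcal X$ is a single point, (3.1) is the formula behind the Good–Turing estimator. We estimate $p_H$ by pooling all categories, obtain an estimate $\widehat r_j$ of each intensity, and report
$$\widehat\pi_j(x)=\widehat r_j(x)\Big/\sum_{l=1}^K\widehat r_l(x). \tag{3.2}$$
Ties in the maximizations below are broken by a fixed ordering of the candidates, so (3.2) is symmetric.

### 3.2 Estimation in the Linear Model

Let $V$ be the space of polynomials on $\mathbb R^d$ of degree at most $CL^2$. There is a set $\Phi\subset V$ with $\log|\Phi|\le CL^{2d+1}$, whose members are bounded by $B+1$ on $\mathcal X$, such that every $\log Z$ in (2.1) is uniformly within $1/n$ of some $\varphi\in\Phi$. To see this, truncate the series $\log Z=B-\sum_{i\ge1}(1-e^{-B}Z)^i/i$ after $CL$ terms, replace $Z$ by its Taylor polynomial of degree $CL$, and take a net in $V$.

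Let $\mathcal D$ be the dictionary of functions $\exp\{a+\theta^\top x-\varphi(x)\}$, where $\varphi\in\Phi$ and $(a,\theta)$ ranges over a grid of mesh $n^{-3}$ in $[-6L,L+1]\times\{\|\theta\|\le B\}$. Put $T=n^{(d+1)/(d+3)}$. Let $\mathcal H$ consist of the priors
$$H=(1-n^{-6})H_0+n^{-6}\operatorname{Unif}(\mathcal D).$$
Here $H_0$ is a probability measure on $\mathcal D$ with at most $TL^{d+2}$ atoms, with weights that are multiples of $n^{-8}$, and with $\int\sup_x\lambda(x)\,H_0(d\lambda)\le nL/K$.

Define $\widehat p_H$ and $\widehat r_H$ like $p_H$ and $r_H$, with the unknown $|\lambda|$ replaced by $P_n\lambda=n^{-1}\sum_{i\le n}\lambda(X_i)$. The estimator is (3.2) with
$$\widehat H=\arg\max_{H\in\mathcal H}\sum_{j=1}^K\log\widehat p_H(\xi_j),\qquad \widehat r_j=\widehat r_{\widehat H}(\xi_j). \tag{3.3}$$

### 3.3 Estimation in Nonparametric Models

Let $\mathcal G=\{f-\log Z:\ f\in\mathcal F,\ Z\in\operatorname{conv}(e^{\mathcal F})\}$. Let $\widetilde P$ be the empirical law of the covariates that were set aside, and put $\widetilde\psi_g=e^g/\widetilde Pe^g$. Given tuning constants $\epsilon$, $b$ and $M$, choose a coarse net and a fine net in $\mathcal G$. These are covers of minimal size in $L^2(\widetilde P)$, with radii $\epsilon$ and $n^{-b}$, respectively.

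If $N(\xi_j)>M$, set $\widehat r_j=N(\xi_j)\widetilde\psi_g$, where $g$ maximizes $\prod_{x\in\xi_j}\widetilde\psi_g(x)$ over the coarse net.

The other categories are pooled. Let $s=\lceil\sqrt n\rceil$ and $\mathcal A=\{\xi:1\le N(\xi)\le M+1\}$. On $\mathcal A$, consider the functions
$$F(\xi)=1+\frac\tau s\sum_{i=1}^s\frac{e^{-m_i}}{m_i}\prod_{x\in\xi}m_i\widetilde\psi_{g_i}(x). \tag{3.4}$$
Here $\tau\in\{0,\dots,n\}$, each $g_i$ is in the fine net, and each $m_i$ is in a geometric grid of ratio $1+1/n$ in $[n^{-7},5M]$. Let $\widehat F$ maximize
$$\sum_{j:\xi_j\in\mathcal A}\log F(\xi_j)-\frac\tau s\sum_{i=1}^s\frac{\Pr\{1\le\operatorname{Poisson}(m_i)\le M+1\}}{m_i}. \tag{3.5}$$
With the convention $\widehat F(\emptyset)=K$, set $\widehat r_j(x)=\widehat F(\xi_j+\delta_x)/\widehat F(\xi_j)$ whenever $N(\xi_j)\le M$, and truncate this value to $[n^{-7},4e^{4B}M]$.

## 4. Theoretical Properties

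In the statements below, each estimator is converted to a pattern rule by Proposition 1.

### 4.1 The Linear Model

**Theorem 1.** *Fix $d\ge1$ and $B>0$. For every $k\ge2$,*
$$c\min\Big\{\frac kn,\ \frac{n^{-2/(d+3)}}{L^{(d+1)/(d+3)}}\Big\}\ \le\ \operatorname{Reg}_{n,k}(\mathcal F_d)\ \le\ C\min\Big\{\frac{kL}n,\ L^Cn^{-2/(d+3)}\Big\}.$$
*The estimator (3.3) has regret at most $CL^Cn^{-2/(d+3)}$ simultaneously for all $k$.*

**Remark 1.** There is no condition on the design beyond boundedness, and no lower bound on the category probabilities. Since $k$ does not appear even in the logarithmic factors, it may be exponentially large in $n$.

**Remark 2.** The exponent has a simple explanation. A category with $m$ observations determines its $d+1$ parameters to precision $m^{-1/2}$, so only about $m^{(d+1)/2}$ kinds of such categories can be told apart. There are at most $n/m$ categories of this size. The two counts agree at $n^{(d+1)/(d+3)}$, and further categories must resemble earlier ones.

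### 4.2 Kernel and Nonparametric Models

**Assumption 1.** There are $A,p>0$ such that, for every probability measure $Q$ and every $u\in(0,1]$, the class $\mathcal G$ can be covered by $\exp(Au^{-p})$ balls of radius $u$ in $L^2(Q)$ with centers in $\mathcal G$. Moreover, $\mathcal G$ has a countable subset that is dense for pointwise convergence.

**Theorem 2.** *Suppose Assumption 1 holds. In Section 3.3, take $b=1/\{5(p+2)\}$, $\epsilon=C_1L^{-1/p}$ and $M=\lfloor c_1L/\epsilon^2\rfloor$, with $C_1$ sufficiently large and $c_1$ sufficiently small. Then the estimator has regret at most $C(\log n)^{-2/p}$ on $\mathcal M_k(\mathcal F)$, simultaneously for all $k$. The constants depend only on $A$, $p$ and $B$.*

The next theorem shows that this logarithmic rate is exact.

**Theorem 3.** *(a) For every kernel with $\mathcal K(x,x)\le1$ and every $k$,*
$$\operatorname{Reg}_{n,k}(\mathcal F_{\mathcal K})\le C/\log n .$$
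*For the linear kernel on the unit ball of $\mathbb R^d$ with $d\ge C\log n$, and for $k\ge n$, we also have $\operatorname{Reg}_{n,k}(\mathcal F_{\mathcal K})\ge c/\log n$. The constants depend only on $B$.*

*(b) For every $\beta>0$, $d\ge1$ and $k\ge n$,*
$$c(\log n)^{-2\beta/d}\le\operatorname{Reg}_{n,k}(\mathcal F_{\beta,d})\le C(\log n)^{-2\beta/d}.$$

**Remark 3.** Let $\mathcal N(u)$ be the covering number of the functions available to one category, including a bounded intercept. Classical minimax rates $u^2$ solve $\log\mathcal N(u)\asymp nu^2$ (Yang and Barron, 1999). The rates for large $k$ in Theorems 1 and 3 solve $\mathcal N(u)\asymp nu^2$ instead.

### 4.3 Consistency and Misclassification

**Corollary 1.** *Fix $B$, and consider any sequence of kernel MLR models. The number of categories, the kernel, the design and the parameters may all change with $n$. Let $\widehat\pi$ be the estimator of Theorem 2.*

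*(a) If some sequence of symmetric procedures has risk tending to zero, then $\mathcal R(\widehat\pi)\to0$.*

*(b) The classifier $\arg\max_j\widehat\pi_j(x)$, with ties broken at random, has expected error at most that of the best symmetric classifier plus $\{2\operatorname{Reg}(\widehat\pi)\}^{1/2}=O(L^{-1/2})$.*

When consistency is impossible, Theorem 3 still applies. Asymptotically, $\widehat\pi$ does at least as well as kernel SMLR with the best possible penalty.

## 5. Conclusion

The number of categories limits how accurately an MLR model can be estimated, but the best symmetric procedure can be matched asymptotically whatever that number is. We have found the optimal rate up to logarithmic factors for the linear model, and up to constants for the Hölder classes and the worst-case kernel class.

The results assume a correctly specified model and a known bound $B$. The estimators require searches over large finite sets, and we do not claim that they can be computed in polynomial time. Efficient versions, and the exact logarithmic factor in Theorem 1, remain open.

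## Supplementary Material

### S1. Proof of Proposition 1

Let $\mathcal L$ be the expected logarithmic loss of a pattern rule for predicting the next outcome, which is either an observed category or "new". For a symmetric procedure,
$$\mathcal R=\mathcal L+E[\mathbf 1\{Y\text{ is new}\}\log(\text{number of unseen labels})]+E\log\pi_Y(X).$$
Only $\mathcal L$ depends on the procedure. Hence its regret is $\mathcal L-\inf\mathcal L$, which is unaffected by adding labels of weight zero. By convexity, averaging a procedure over relabelings does not increase its worst-case regret. This proves monotonicity in $k$.

Mix a pattern rule, with weight $1/n$, with the uniform law on its at most $n+1$ outcomes. This increases $\mathcal L$ by at most $2/n$ and bounds the loss by $CL$. Do this for both the given rule and its competitor. It then suffices to approximate the law of $n+1$ covariates and their pattern, within $C/n$ in total variation, by a model of the stated form.

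Call a category light if $\alpha_j\le n^{-4}$. At most $n^4$ categories are not light. Replace the light ones by $n^4$ categories of equal weight and the same total weight. Draw their functions independently from the light $f_j$, with probabilities proportional to $\alpha_j$. For some draw, $Z$ changes by at most $Cn^{-2}$ in $L^2(P)$. Pad the list to $K$ categories, add $n^{-6}$ to each weight, and renormalize.

If all light and newly introduced labels are merged into one symbol, the law of an observation has changed by $O(n^{-2})$ in total variation. In either model, the probability that one of the merged labels occurs twice among $n+1$ observations is $O(n^2\cdot n^{-4})$. The total error is therefore $O(1/n)$. In the linear case, rounding adds $O(n^{-2})$. ∎

### S2. Preliminary Lemmas

We now work with the reduced model of Proposition 1. A quantity is *negligible* if it is $O(n^{-a})$ for every $a$. All losses below have second moments bounded by a power of $n$, so events of negligible probability can be discarded. In particular, we may extend the sample to an infinite sequence and assume that $n'$ observations are always available.

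An intensity is *regular* if $n^{-7}\le\lambda\le n^2$ and $\sup\lambda\le e^{4B+2}\inf\lambda$. The true intensities, the members of $\mathcal D$, and their convex combinations are regular. We use the joint convexity of $h^2$ and $D$, the bound $\big||\lambda|^{1/2}-|\nu|^{1/2}\big|\le h(\lambda,\nu)$, and the relations
$$(\sqrt a-\sqrt b)^2\le\ell(a,b)\le C\{1+\log_+(a/b)\}(\sqrt a-\sqrt b)^2, \tag{S.1}$$
$$\iint F(\xi+\delta_x)\,\mu(dx)\,d\xi=\int N(\xi)F(\xi)\,d\xi. \tag{S.2}$$
Expectation under $\xi\sim p_\nu$ is denoted by $E_\nu$.

**Lemma 1 (localization).** *Let $\mathcal D$ be a set of at most $e^R$ intensities, and let $\nu\in\mathcal D$. There is an event $\mathcal E_\nu$ of $p_\nu$-probability at least $1-e^{-R}$ on which the following holds. For every prior $H$ on $\mathcal D$ with $H(\nu)\ge e^{-R}$, the posterior $\rho=H(\cdot\mid\xi)$ satisfies*
$$\int e^{h^2(\lambda,\nu)/2}\rho(d\lambda)\le e^{3R},\qquad h^2(r_H(\xi),\nu)\le6R,\qquad \rho\{h^2(\lambda,\nu)>8R\}\le e^{-R}.$$

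*Proof.* We have $E_\nu(p_\lambda/p_\nu)^{1/2}=e^{-h^2(\lambda,\nu)/2}$. Let $\mathcal E_\nu$ be the event that $\sum_{\lambda\in\mathcal D}e^{h^2(\lambda,\nu)/2}(p_\lambda/p_\nu)^{1/2}\le e^{2R}$. Markov's inequality gives its probability. Since $\rho(\lambda)\le\min\{1,e^Rp_\lambda/p_\nu\}\le(e^Rp_\lambda/p_\nu)^{1/2}$, the first bound holds on $\mathcal E_\nu$. The others follow from the inequalities of Jensen and Markov. ∎

**Lemma 2 (finite sieves).** *Let $\xi_j$ be finitely many independent random elements with densities $p_j$. Put $F_0=\sum_jp_j$, and let $\mathcal Q$ be a finite set of positive integrable functions on a set $\mathcal A$.*

*(a) Define $\Psi(F)=\sum_{j:\xi_j\in\mathcal A}\log F(\xi_j)-\int_{\mathcal A}F$. Suppose $F^\circ\in\mathcal Q$ is fixed and a random $\widehat F\in\mathcal Q$ satisfies $\Psi(\widehat F)\ge\Psi(F^\circ)-\zeta$. Then, with integrals over $\mathcal A$,*
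$$Eh^2(F_0,\widehat F)\le2\log|\mathcal Q|+D(F_0\|F^\circ)+E\zeta .$$

*(b) Let $0\le z_F\le U$ be functions, and put $\bar z(F)=\sum_jEz_F(\xi_j)$. For any random $\widehat F\in\mathcal Q$,*
$$E\sum_jz_{\widehat F}(\xi_j)\le2E\bar z(\widehat F)+U\log|\mathcal Q| .$$

*Proof.* If $Ee^{W_F}\le1$ for each $F$, then $E\max_FW_F\le\log|\mathcal Q|$. For (a), independence and $1+x\le e^x$ show that this applies to $W_F=\{\Psi(F)-\Psi(F_0)+h^2(F_0,F)\}/2$. It remains to note that $E\{\Psi(F_0)-\Psi(F^\circ)\}=D(F_0\|F^\circ)$. For (b), take $W_F=\{\sum_jz_F(\xi_j)-2\bar z(F)\}/U$ and use $e^x\le1+2x$ on $[0,1]$. ∎

For the next lemma, fix a nonempty set $J$ of labels. Relabel the model by a uniformly random permutation $\sigma$ of $J$, leaving the other labels fixed. Let $\mathcal O$ consist of the original sample, $n'$ and the Poisson sample. Put $r_j^*=E(\lambda_{\sigma(j)}\mid\mathcal O)$ and $G=|J|^{-1}\sum_{j\in J}\delta_{\lambda_j}$, and define
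$$S_J=\int\frac{\sum_{j\in J}p_{2\lambda_j}^2}{\sum_{j\in J}p_{2\lambda_j}}\,d\xi .$$

**Lemma 3 (the oracle).** *Every symmetric procedure of the form (3.2) satisfies*
$$t\operatorname{Reg}(\widehat\pi)\le\sum_{j=1}^KE\,D(r_j^*\|\widehat r_j)+1 .$$
*Moreover,*
$$\sum_{j\in J}E\,h^2\big(r_j^*,r_G(\xi_j)\big)\lesssim S_J+\sqrt n .$$

*Proof.* A symmetric procedure has the same risk for every $\sigma$. Its risk is therefore at least that of the Bayes rule $\pi_j^*=r_j^*/\sum_l\lambda_l$ based on $\mathcal O$. Thus, up to a negligible term, $\operatorname{Reg}(\widehat\pi)\le E\,D(\pi^*(X)\|\widehat\pi(X))$. For any $v>0$, we have $D(\pi^*\|\widehat\pi)\le\sum_j\ell(\pi_j^*,v\widehat\pi_j)$. Take $v=\sum_l\widehat r_l/\sum_l\lambda_l$ and use $t\,dP=\sum_l\lambda_l\,d\mu$. This proves the first claim. We prove the second in three steps.

*Step 1.* Let $P_1,\dots,P_s$ be probability densities with average $\bar P$, and let $\mathbf P$ be the average of $\bigotimes_jP_{\sigma(j)}$ over all permutations. Following Han and Niles-Weed (2024), define $A_{il}=\int P_iP_l/(s\bar P)$. This matrix is positive semidefinite and doubly stochastic, so its eigenvalues $\gamma_i$ lie in $[0,1]$.

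Let $z$ be a circular complex Gaussian vector with covariance $A$. Wick's formula gives $\operatorname{perm}A=E\prod_i|z_i|^2\le s^{-s}E\|z\|^{2s}$. With $u=s/(s+1)$,
$$\int\frac{\mathbf P^2}{\bar P^{\otimes s}}=\frac{s^s}{s!}\operatorname{perm}A\le u^{-s}Ee^{u\|z\|^2}=u^{-s}\prod_i(1-u\gamma_i)^{-1}\le e\,(s+1)^{\operatorname{tr}A}.$$
Hence $D(\mathbf P\|\bar P^{\otimes s})\le1+\operatorname{tr}A\cdot\log(s+1)$.

*Step 2.* Given $\sigma$, let $\eta=(\eta_j)_{j\in J}$ be a copy of $\xi_J=(\xi_j)_{j\in J}$ that is independent of $\mathcal O$. Let $Q_j^*$ and $Q_j$ be the laws of $\eta_j$ given $\mathcal O$ and given $\xi_j$, respectively. Superadditivity of divergence from a product measure, the chain rule and data processing give
$$\sum_{j\in J}E\,D(Q_j^*\|Q_j)\le I(\sigma;\mathcal O\mid\xi_J)+D\Big(P_{(\xi_j,\eta_j)_{j\in J}}\,\Big\|\,\bigotimes_{j\in J}P_{\xi_j,\eta_j}\Big),$$
where $I$ denotes mutual information.

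Given $\xi_J$, the other processes, the order of the Poisson sample, and the covariates outside that sample are jointly independent of $\sigma$. The expected number of labels outside the Poisson sample is at most $C\sqrt nL$, and each has entropy at most $\log K$. So the first term is at most $C\sqrt nL^2$.

Step 1 applies to the second term. The superposition $\xi_j+\eta_j$ is sufficient for the intensity, so $\operatorname{tr}A=S_J$. The whole right side is therefore $\lesssim S_J+\sqrt n$.

*Step 3.* Fix $j\in J$, and write $r^*=r_j^*$, $r=r_G(\xi_j)$ and $R=L^2$. Let $\rho^*$ and $\rho$ be the laws of $\lambda_{\sigma(j)}$ given $\mathcal O$ and given $\xi_j$. Their means are $r^*$ and $r$. Put $\omega=(\rho^*+\rho)\{\lambda:h^2(\lambda,r)>6R\}$. Lemma 1, applied to the set of true intensities, gives
$$E\omega=2\Pr\{h^2(\lambda_{\sigma(j)},r)>6R\}\le2e^{-R}.$$

Let $g=(r^*-r)/(r^*+r)$ and $\Delta=\int g^2(r^*+r)\,d\mu\ge h^2(r^*,r)$. The means of $W=\sum_{x\in\eta_j}g(x)-\int gr\,d\mu$ under $Q_j^*$ and $Q_j$ differ by $\Delta$. Given the intensity $\lambda$, its second moment is
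$$\int g^2\lambda\,d\mu+\Big\{\int g(\lambda-r)\,d\mu\Big\}^2\le\int g^2\lambda\,d\mu+2h^2(\lambda,r)\int g^2(\lambda+r)\,d\mu .$$
Integrating against $\rho^*+\rho$ and using regularity, the two second moments sum to at most $(1+36R+n^C\omega)\Delta$. By the Cauchy–Schwarz inequality,
$$\Delta^2\le2h^2(Q_j^*,Q_j)\,(1+36R+n^C\omega)\,\Delta .$$
Thus $h^2(r^*,r)\le CR\,D(Q_j^*\|Q_j)+4n^C\omega$. Summing over $j$ and applying Step 2 completes the proof. ∎

The sums below that do not involve $r^*$ have the same law for every $\sigma$. We evaluate them with $\sigma$ equal to the identity.

Write $\nabla_xu(\xi)=u(\xi+\delta_x)-u(\xi)$ and $\xi(g)=\sum_{x\in\xi}g(x)$.

**Lemma 4 (a Bernstein-type inequality).** *Take finitely many bounded functions $g_i$, weights $c_i>0$ and numbers $s_i\in[-1,1]$. Put*
$$u(\xi)=\frac{\sum_ic_is_ie^{\xi(g_i)}}{\sum_ic_ie^{\xi(g_i)}},\qquad \bar g=\max_i|g_i|,\qquad \Lambda=1+\int\bar g^2\nu\,d\mu .$$
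*For every integer $q\ge2$, with an absolute constant $C$,*
$$E_\nu\int(\nabla_xu)^2\,\nu(x)\,\mu(dx)\le Cq^2\Lambda\,\big(E_\nu u^2+e^{-q}\big).$$

*Proof.* Fix $\xi$ and $x_1,\dots,x_q$. Let $U(\tau)$ be the ratio defining $u$, with $\xi(g_i)$ replaced by $\xi(g_i)+\sum_l\tau_lg_i(x_l)$. Then
$$\nabla_{x_1}\cdots\nabla_{x_q}u=\int_{[0,1]^q}\partial_1\cdots\partial_qU(\tau)\,d\tau .$$
Consider a complex polydisc with a real center and radii $1/\{q\bar g(x_l)\}$. On it, every exponent has imaginary part in $[-1,1]$. So $U$ is holomorphic there and $|U|\le1/\cos1<2$. Cauchy's estimate gives $|\nabla_{x_1}\cdots\nabla_{x_q}u|\le2q^q\prod_l\bar g(x_l)$. With norms in $L^2((\nu\mu)^{\otimes q})$, this yields
$$E_\nu\|\nabla^qu\|^2\le4(q^2\Lambda)^q .$$

The Fock space identity (Last and Penrose, 2011, Theorem 1.1) states that $E_\nu F^2=\sum_{i\ge0}\|E_\nu\nabla^iF\|^2/i!$ for every square-integrable $F$. Put $w_i=\|E_\nu\nabla^iu\|^2/i!$. Applying the identity to $u$ and to its differences gives
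$$E_\nu u^2=\sum_iw_i,\qquad E_\nu\|\nabla u\|^2=\sum_iiw_i,\qquad E_\nu\|\nabla^qu\|^2=\sum_{i\ge q}\frac{i!}{(i-q)!}\,w_i .$$
Let $i_0=q+eq^2\Lambda$. For $i>i_0$, we have $i!/(i-q)!\ge i(eq^2\Lambda)^{q-1}$. Hence $\sum_iiw_i\le i_0E_\nu u^2+4q^2\Lambda e^{1-q}$. ∎

### S3. Proof of the Upper Bound in Theorem 1

We first treat the bound $CkL/n$, which is only needed for $k\le n$. Flooring the weights and rounding the parameters gives $e^{CkL}$ conditional laws that approximate every model within $C/n$ in divergence. The progressive mixture over a finite set $\mathcal Q$ has risk at most the approximation error plus $n^{-1}\log|\mathcal Q|$ (Yang and Barron, 1999). Since regret is at most risk, the bound follows.

We now analyze (3.3). By Proposition 1, assume that $\alpha_j\propto e^{a_j}$, where $(a_j,\theta_j)$ is on the grid and $\sum_je^{a_j}=t\{1+O(n^{-3})\}$. Choose $\varphi\in\Phi$ within $1/n$ of $\log Z$, and put
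$$\lambda_j(x)=e^{a_j+\theta_j^\top x-\varphi(x)},\qquad \frac{d\mu}{dP}=\frac t{\sum_j\lambda_j}=1+O(1/n).$$
Then $\lambda_j\in\mathcal D$, and $\lambda_j\,d\mu=t\pi_j\,dP$ exactly.

Take $J=\{1,\dots,K\}$, $R=L^{2d+2}$ and $\delta=R/\sqrt n$. We have $|\mathcal D|\le e^R$ and $\log|\mathcal H|\lesssim T$, and every $H\in\mathcal H$ gives mass at least $e^{-R}$ to every member of $\mathcal D$. Let $\Omega$ be the event that $n'\le n$, that $\xi_j\in\mathcal E_{\lambda_j}$ for all $j$, and that $\big|P_n\lambda-|\lambda|\big|\le\delta|\lambda|$ for all $\lambda\in\mathcal D$. By Lemma 1, Hoeffding's inequality and a Poisson tail bound, $\Omega^c$ has negligible probability. Note also that $T\ge\sqrt n$, because $d\ge1$.

**Step 1: approximation.** We show that
$$S_J\le CT,\qquad K\,D(p_G\|p_{H^\circ})\le1\quad\text{for some }H^\circ\in\mathcal H. \tag{S.3}$$

At most $2T$ categories have $e^{a_j}>n/T$. Call them frequent. Group the others by $i=\lfloor a_j\rfloor$, and cut $[i,i+1)\times[-B,B]^d$ into boxes of side at most $\varsigma=\min(1,e^{-i/2})$. In total, $C\{(n/T)^{(d+1)/2}+L\}\le CT$ boxes suffice.

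In a nonempty box, fix one true intensity $\nu$. Put $z(x)=(1,x)$ and $\Gamma=\varsigma\{\xi(z)-\int z\nu\,d\mu\}$. Each true intensity in the box has the form $\lambda=\nu e^{\varsigma v^\top z}$ with $\|v\|_\infty\le1$, and
$$p_\lambda=p_\nu\,e^{v^\top\Gamma-\chi(v)},\qquad \chi(v)=\int\big(e^{\varsigma v^\top z}-1-\varsigma v^\top z\big)\nu\,d\mu\ge0 .$$
Since $\varsigma^2|\nu|\le C$, we have $\chi(v)\le C$ for $\|v\|_\infty\le2$. Hence $E_\nu e^{2\|\Gamma\|_1}\le C$.

It follows that the maximum of $p_\lambda$ over the box has integral at most $C$. The same argument applies to the doubled intensities. Therefore $S_J\le\int\max_jp_{2\lambda_j}\,d\xi\le CT$.

Next we match moments, as in Ghosal and van der Vaart (2001). Let $q=\lceil10L\rceil$. By Carathéodory's theorem, the restriction of $G$ to a box can be replaced by a measure on at most $(q+1)^{d+1}+1$ of its atoms, preserving the total mass and the integrals of $v^\gamma e^{-\chi(v)}$ for all multi-indices $|\gamma|\le q$. The Taylor remainder of $e^{v^\top\Gamma}$ is at most $2^{-q}e^{2\|\Gamma\|_1}$. So these replacements together change $p_G$ by at most $C2^{-q}$ in $L^1$.

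Keep the frequent atoms. The resulting prior has at most $CTL^{d+1}$ atoms. The integral of $\sup\lambda$ against it is at most $Cn/K$, since intensities within a box are comparable. Rounding its weights and adding the uniform component gives $H^\circ\in\mathcal H$ with $\|p_G-p_{H^\circ}\|_1\le Cn^{-6}$. As $p_G\le e^Rp_{H^\circ}$, inequality (S.1) proves (S.3).

**Step 2: the unknown design.** We show that, on $\Omega$ and for all $H\in\mathcal H$,
$$\sum_j\Big[\Big|\log\frac{\widehat p_H}{p_H}(\xi_j)\Big|+h^2\big(\widehat r_H(\xi_j),r_H(\xi_j)\big)\Big]\le C\delta R^2n\lesssim\sqrt n. \tag{S.4}$$

Suppose first that $\xi_j=\emptyset$. We have $\int|\lambda|\,dH\le CnL/K$, so $p_H(\emptyset)\ge1/2$. Also $|e^{-P_n\lambda}-e^{-|\lambda|}|\le\delta\min(1,|\lambda|)$. Hence both the logarithm in (S.4) and $\|\widehat r_H(\emptyset)-r_H(\emptyset)\|_1$ are at most $C\delta nL/K$. Since $h^2$ is at most the $L^1$ distance, the empty categories contribute at most $C\delta nL$.

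For any other category, write $\nu=\lambda_j$, $h=h(\lambda,\nu)$ and $y=\delta(|\nu|+R)$. Let $\rho=H(\cdot\mid\xi_j)$ and $w=e^{|\lambda|-P_n\lambda}$. Then $\widehat p_H/p_H=\int w\,d\rho$, and $\widehat r_H$ is the mean of $\widehat\rho\propto w\rho$. We have $|\log w|\le2\delta(|\nu|+h^2)$. Lemma 1 and Jensen's inequality give
$$\Big|\log\int w\,d\rho\Big|\le12y,\qquad \Big|\log\frac{d\widehat\rho}{d\rho}\Big|\le14y+2\delta h^2 .$$

If $y\ge1$, then $\int e^{h^2/4}d\widehat\rho\le e^{14y+3R}$. Both posterior means are then within squared distance $CyR$ of $\nu$. If $y<1$, a maximal coupling of $\rho$ and $\widehat\rho$, together with joint convexity, gives
$$h^2(\widehat r_H,r_H)\le2\int h^2\,d|\widehat\rho-\rho|\le C\int h^2(y+\delta h^2)e^{2\delta h^2}d\rho\le CyR .$$
For the last inequality, split the integral at $h^2=16R$ and use the first bound of Lemma 1. There are at most $n$ nonempty categories, and $\sum_j|\lambda_j|=t$. Summing proves (S.4).

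**Step 3: the fitted mixture.** Apply Lemma 2(a) to the functions $Kp_H$, with $\mathcal A$ the whole configuration space. By (S.4), we can take $\zeta\lesssim\sqrt n$ on $\Omega$. Off $\Omega$ we can take $\zeta=KR$, because $p_{H^\circ}\le e^Rp_{\widehat H}$. Together with (S.3), this gives
$$K\,Eh^2(p_G,p_{\widehat H})\lesssim T. \tag{S.5}$$

**Step 4: from mixtures to posterior means.** We show that, for each fixed $H\in\mathcal H$,
$$\sum_jE_{\lambda_j}h^2\big(r_G(\xi),r_H(\xi)\big)\lesssim Kh^2(p_G,p_H)+1. \tag{S.6}$$

Put $W=(G+H)/2$ and $u=(p_G-p_H)/(p_G+p_H)$. Then $\int u^2p_W\,d\xi\le h^2(p_G,p_H)$ and $\sum_jp_{\lambda_j}\le2Kp_W$. From (3.1),
$$r_G(\xi)(x)-r_H(\xi)(x)=\frac{2\,r_W(\xi)(x)\,\nabla_xu(\xi)}{1-u(\xi)^2}.$$
When $|u|\le1/2$, use this identity and $r_W\le\max(r_G,r_H)$. When $|u|>1/2$, use the bound $h^2(r_G,r_H)\le24R$ from Lemma 1. For $\nu=\lambda_j$, we obtain on $\mathcal E_\nu$
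$$h^2(r_G,r_H)\le96Ru^2+8\int(\nabla_xu)^2r_W\,d\mu .$$
The first term contributes at most $CRKh^2(p_G,p_H)$ to (S.6). For the second, there are two cases.

*Case $|\nu|\le32R$.* Outside an event of negligible probability, $N(\xi)\le CR$ and $|r_W(\xi)|\le CR$. Use $(\nabla_xu)^2\le2u(\xi+\delta_x)^2+2u(\xi)^2$, the identity $p_W(\xi)r_W(\xi)(x)=p_W(\xi+\delta_x)$, and (S.2). The total contribution of these categories is at most $CRK\int u^2p_W\,d\xi$, plus a negligible term.

*Case $|\nu|>32R$.* Let $\mathcal B=\{\lambda\in\mathcal D:h^2(\lambda,\nu)\le8R\}$. For $\lambda\in\mathcal B$, the masses $|\lambda|$ and $|\nu|$ differ by a factor of at most four. Regularity then gives $c\le\lambda/\nu\le C$. In the same way, $r_W\le C\nu$ on $\mathcal E_\nu$.

For $\lambda\in\mathcal B$, the function $g_\lambda=\log(\lambda/\nu)$ lies in $V$ and satisfies $\int g_\lambda^2\nu\,d\mu\le CR$. Expanding in an orthonormal basis of $V$ in $L^2(\nu\mu)$ and applying the Cauchy–Schwarz inequality gives
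$$\int\max_{\lambda\in\mathcal B}g_\lambda^2\,\nu\,d\mu\le CR\dim V\lesssim1 .$$

Now $u$ is the $W$-posterior mean of $\{G(\lambda)-H(\lambda)\}/\{G(\lambda)+H(\lambda)\}\in[-1,1]$. Let $\widetilde u$ be this posterior mean conditional on $\lambda\in\mathcal B$. It has the form required in Lemma 4, with the functions $g_\lambda$. On $\mathcal E_\nu$, we have $|u-\widetilde u|\le2e^{-R}$ at $\xi$. Adding one point multiplies each posterior weight by at most $n^9$, so $|u-\widetilde u|\le2n^9e^{-R}$ at every $\xi+\delta_x$.

Lemma 4 with $q=\lceil R\rceil$ therefore gives, up to a negligible term,
$$E_\nu\Big[\mathbf 1_{\mathcal E_\nu}\int(\nabla_xu)^2r_W\,d\mu\Big]\lesssim E_\nu u^2 .$$
Summing over the categories proves (S.6).

**Step 5: conclusion.** Apply Lemma 2(b) with $z_H=\min\{h^2(r_G,r_H),24R\}$. The truncation has no effect on $\Omega$. Thus (S.5) and (S.6) give
$$\sum_jEh^2\big(r_G(\xi_j),r_{\widehat H}(\xi_j)\big)\lesssim T .$$
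By (S.1), regularity and the triangle inequality,
$$D(r_j^*\|\widehat r_j)\le CL\big\{h^2(r_j^*,r_G(\xi_j))+h^2(r_G(\xi_j),r_{\widehat H}(\xi_j))+h^2(r_{\widehat H}(\xi_j),\widehat r_j)\big\}.$$
Lemma 3 with (S.3) controls the first term, and (S.4) controls the third. Hence $t\operatorname{Reg}(\widehat\pi)\lesssim T+\sqrt n\le2T$. Since $T/n=n^{-2/(d+3)}$, the proof is complete. ∎

### S4. Proof of Theorem 2

Take $\mu=P$ and write $\psi_g=e^g/Pe^g$. Then $\lambda_j=m_j\psi_j$, where $m_j=|\lambda_j|$ and $\psi_j=\psi_g$ for some $g\in\mathcal G$. All these densities lie between $e^{-4B}$ and $e^{4B}$. Let $J=\{j:m_j\le4M\}$. Since $M/L\to\infty$, the probability that some $j\notin J$ has $N(\xi_j)\le M+1$ is negligible.

**Step 1: the nets.** Let $\delta=n^{-2b}$. The classes $\{e^g\}$ and $\{(g-g')^2\}$ are bounded and have uniform entropy $O(u^{-p})$. Symmetrization and discretization at a single scale bound the expected supremum of $|\widetilde P-P|$ over them by $Cn^{-1/(2p+4)}=o(\delta)$.

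By the bounded differences inequality, the following holds outside an event of negligible probability. For all $g$, we have $|\widetilde\psi_g/\psi_g-1|\le\delta$, and the two nets cover $\mathcal G$ in $L^2(P)$ with radii $2\epsilon$ and $2n^{-b}$. We condition on covariates for which this holds. They are independent of the $\xi_j$.

Choose $C_1$ so that the coarse net has at most $n^{1/20}$ elements. Each $\psi_j$ has a coarse neighbor $\psi$ with $P(\psi_j^2/\psi)\le1+C\epsilon^2$. Choose $c_1$ so that $(1+C\epsilon^2)^{16M}\le n^{1/20}$.

Let $Q$ be the density of the following random configuration. Draw $N$ uniformly from $\{1,\dots,16M\}$, draw $g$ uniformly from the coarse net, and draw $N$ independent points from $\psi_g$. The squared Poisson$(m)$ probabilities of the positive integers sum to at most $m^2$. Hence, for all $m>0$ and all $j$,
$$\int_{1\le N(\xi)\le16M}\frac{p_{m\psi_j}^2}{Q}\,d\xi\le16Mn^{1/10}m^2\le n^{1/5}m^2. \tag{S.7}$$

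**Step 2: the oracle.** In $S_J$, the empty configuration contributes at most one. Configurations with more than $16M$ points contribute a negligible amount. Elsewhere, the integrand is at most $(\sum_{j\in J}p_{2\lambda_j}^2)^{1/2}$. By the Cauchy–Schwarz inequality and (S.7),
$$S_J\le2+\Big(4n^{1/5}\sum_{j\in J}m_j^2\Big)^{1/2}\lesssim n^{3/5}. \tag{S.8}$$

**Step 3: the pooled fit.** Put $F_J=\sum_{j\in J}p_{\lambda_j}$, $F_0=\sum_{j\le K}p_{\lambda_j}$ and $t_J=\sum_{j\in J}m_j\le n$. Norms in this step are over $\mathcal A$, where $\|F_0-F_J\|_1$ is negligible.

We approximate $F_J$ by Maurey's sampling argument. Draw $I_1,\dots,I_s$ independently from $J$ with probabilities $m_j/t_J$. By (S.7) and the Cauchy–Schwarz inequality,
$$E\Big\|\frac{t_J}s\sum_i\frac{p_{\lambda_{I_i}}}{m_{I_i}}-F_J\Big\|_1\le t_Js^{-1/2}n^{1/10}\le n^{17/20}.$$
Fix a draw that achieves this bound. Each $p_{\lambda_j}/m_j$ has integral at most one on $\mathcal A$. Moving $m_j$ to the grid and replacing $\psi_j$ by its fine neighbor $\widetilde\psi_g$ changes it by at most $CMn^{-b}$ in $L^1$. After rounding $t_J$, we obtain $F^\circ$ of the form (3.4) with $\|F^\circ-F_0\|_1\lesssim n^{1-b}$. Since $F^\circ\ge1$ and $F_0\le Kn^{M+1}$ on $\mathcal A$, inequality (S.1) gives $D(F_0\|F^\circ)\lesssim n^{1-b}$.

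The logarithm of the number of candidates is at most $Cs(n^{bp}+L)\le Cn^{7/10}$. The term subtracted in (3.5) differs from $\int_{\mathcal A}F$ by at most $CM\delta n+e$. Lemma 2(a) therefore gives $Eh^2(F_0,\widehat F)\lesssim n^{1-b}$. All these functions have integral at most $Cn$, so
$$E\|\widehat F-F_J\|_1\lesssim n^{1-b/2}. \tag{S.9}$$

**Step 4: categories with at most $M$ observations.** Let $U=4e^{4B}M$, and let $r^F$ be the truncated ratio built from a candidate $F$. The function $r_G(\xi)(x)=F_J(\xi+\delta_x)/F_J(\xi)$ takes values in $[n^{-7},U]$. For positive numbers with $a/a'\le U$,
$$a'\,\big|\min(U,v/v')-a/a'\big|\le|v-a|+U|v'-a'| .$$
Apply this to nonempty $\xi$ and use (S.2). For $\xi=\emptyset$, use $K-n\le F_J(\emptyset)\le K$ and $n^2/K\le1$. For each fixed $F$, we obtain
$$\int_{N(\xi)\le M}F_J(\xi)\,\|r^F(\xi)-r_G(\xi)\|_1\,d\xi\le CM\|F-F_J\|_{L^1(\mathcal A)}+1 .$$
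Lemma 2(b) and (S.9) then give
$$\sum_{j\in J}E\big[\mathbf 1\{N(\xi_j)\le M\}\,h^2(r_G(\xi_j),\widehat r_j)\big]\lesssim n^{1-b/2}.$$
Combining this with (S.1), Lemma 3 and (S.8),
$$\sum_{j\le K}E\big[\mathbf 1\{N(\xi_j)\le M\}\,D(r_j^*\|\widehat r_j)\big]\lesssim n^{1-b/2}. \tag{S.10}$$

**Step 5: categories with more than $M$ observations.** By Jensen's inequality, replacing $r_j^*$ by the true intensity can only increase the expected divergence. Write $N=N(\xi_j)$ and $\widehat r_j=vN\widehat\psi$, where $\widehat\psi$ is an exactly normalized coarse density and $|v-1|\le\delta$. Then
$$D(\lambda_j\|\widehat r_j)=\ell(m_j,vN)+m_jD(\psi_j\|\widehat\psi).$$
Since $\ell(a,a')\le(a-a')^2/a'$, the expectation of the first term on $\{N>M\}$ is at most $Cm_j(1/M+\delta^2)$.

Given $N$, the points of $\xi_j$ are independent with density $\psi_j$. Apply Lemma 2(a) to these points, with candidates $N\psi_g$ and $\zeta=CN\delta$. The density ratios are bounded, so for $N>M$,
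$$E\{D(\psi_j\|\widehat\psi)\mid N\}\le C(L/N+\epsilon^2+\delta)\le C\epsilon^2 .$$
These categories thus contribute at most $C\epsilon^2\sum_jm_j\le Cn\epsilon^2$. This dominates (S.10), and Lemma 3 gives $\operatorname{Reg}(\widehat\pi)\le C\epsilon^2$. ∎

### S5. Lower Bounds and Remaining Proofs

**Lemma 5.** *Suppose $0\in\mathcal F$. Fix a design $P$ and an integer $1\le s\le n/2$, and put $m=n/s$. Let $\mathcal U_1,\dots,\mathcal U_s$ be sets of the same cardinality $u\ge4$, consisting of functions $a+f$ with $|a|\le1$ and $f\in\mathcal F$. For a sufficiently large $C_0=C_0(B)$, assume the following, with distances in $L^2(P)$.*

*(i) Distinct members of each $\mathcal U_j$ are at distance between $\varepsilon$ and $3\varepsilon$.*

*(ii) For every choice of $v_j\in\mathcal U_j$, any two of $0,v_1,\dots,v_s$ either coincide or are at distance at least $(C_0L/m)^{1/2}$.*

*(iii) $C_0m\varepsilon^2\le\log u$.*

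*Then $\operatorname{Reg}_{n,2s}(\mathcal F)\ge c\varepsilon^2-Cn^{-2}$.*

*Proof.* Draw the $v_j$ independently and uniformly from the sets $\mathcal U_j$. Give category $j$ the logit $v_j$, and give category $s+j$ the logit $0$. All conditional probabilities lie between $c/s$ and $C/s$.

We first bound the risk of the oracle. For each label $j$, choose among the true functions $\pi_l$ the one that maximizes the Bernoulli likelihood of $(\mathbf 1\{Y_i=j\})_{i\le n}$, and then normalize across labels. This rule is symmetric. By the Hellinger affinity bound and (ii), a given wrong function beats or ties the right one with probability at most $\exp\{-nh^2(\pi_j,\pi_l)/2\}\le n^{-4}$. The loss is bounded, so the oracle risk is at most $Cn^{-2}$.

Now consider an arbitrary procedure. By (i) and a second-order expansion of the log-partition function, any two of the models are within divergence $C\varepsilon^2$ per observation. Since the $v_j$ are independent, $\sum_jI(v_j;\text{sample})\le Cn\varepsilon^2$. By Fano's inequality and (iii), any decoder of the $v_j$ has error probability at least $1/4$ on average over $j$.

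Let $\widehat v_j$ be $\log(\widehat\pi_j/\widehat\pi_{s+j})$ truncated to $[-B-1,B+1]$. Pointwise in $x$,
$$D(\pi\|\widehat\pi)\ge h^2(\pi,\widehat\pi)\ge\frac cs\sum_{j\le s}(\widehat v_j-v_j)^2 .$$
Decode $v_j$ by the member of $\mathcal U_j$ nearest to $\widehat v_j$. An error forces $\|\widehat v_j-v_j\|\ge\varepsilon/2$, so the average risk is at least $c\varepsilon^2$. ∎

**Proof of the lower bound in Theorem 1.** Let $P$ be uniform on the unit ball, so that $\|a+\theta^\top x\|_{L^2(P)}\asymp|a|+\|\theta\|$. Take
$$s=\big\lfloor\min\{k/2,\ c(n/L)^{(d+1)/(d+3)}\}\big\rfloor,\qquad \varepsilon^2=\frac1{C_0m}.$$
A grid of spacing $C(L/m)^{1/2}$ in $[-1/2,1/2]\times\{\|\theta\|\le B\}$ has at least a constant times $(m/L)^{(d+1)/2}$ nonzero points. For small $c$, this number is at least $s$. Choose distinct nonzero grid points $(a_j,\theta_j)$, and let $\mathcal U_j=\{a_j+i\varepsilon+\theta_j^\top x:\ i=0,1,2,3\}$. Lemma 5 gives regret at least $cs/n$ with $2s$ categories. Monotonicity in $k$ completes the proof. ∎

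**Proof of Theorem 3.** For the upper bounds, we verify Assumption 1.

If $f\in\mathcal F_{\mathcal K}$, the exponential series shows that $e^f$ has norm at most $e^{B^2/2}$ in the Hilbert space with kernel $e^{\mathcal K}$. By convexity, so does every $Z$. In $L^2(Q)$, a ball for a bounded kernel is an ellipsoid whose squared semi-axes have a bounded sum. Sudakov's inequality bounds its entropy by $Cu^{-2}$. Since the logarithm is Lipschitz on $[e^{-B},e^B]$, Assumption 1 holds with $p=2$ and with $A$ depending only on $B$.

For $\mathcal F_{\beta,d}$, the class $\mathcal G$ lies in a Hölder ball of larger radius. Its entropy in the supremum norm is $O(u^{-d/\beta})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1), so $p=d/\beta$.

For the lower bounds, suppose that $\phi_1,\dots,\phi_q$ are orthogonal in $L^2(P)$, that each has norm $\varepsilon/\sqrt q$, and that all signed sums $\sum_i\pm\phi_i$ belong to $\mathcal F$. The Varshamov–Gilbert bound provides at least $e^{q/8}$ sign vectors at pairwise Hamming distance at least $q/4$. Let every $\mathcal U_j$ be the corresponding set of sums. These have norm $\varepsilon$ and pairwise distances in $[\varepsilon,2\varepsilon]$.

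Take $q\asymp L$ with $q\ge16C_0^2L$, and choose $s$ so that $C_0L\le m\varepsilon^2\le2C_0L$. This is possible when $\varepsilon^{-1}$ is of the order of a positive power of $L$. Lemma 5 and monotonicity then give regret at least $c\varepsilon^2$ for all $k\ge n$.

For (a), let $P$ be uniform on $q$ coordinate vectors, and let $\phi_i(x)=Bx_i/\sqrt q$. Then $\varepsilon^2=B^2/q$. For (b), let $P$ be uniform on $[0,1]^d$, take $q$ to be a $d$th power, and use $q$ disjoint smooth bumps of width $q^{-1/d}$ and height $cq^{-\beta/d}$. Then $\varepsilon^2\asymp q^{-2\beta/d}$. ∎

**Proof of Corollary 1.** Part (a) follows from the upper bound just proved for the kernel class. For (b), relabel all $k$ categories uniformly at random, and let $\pi^*$ be the posterior mean of $\pi$ given the sample. This rule is symmetric and attains the oracle risk, so $\operatorname{Reg}(\widehat\pi)=E\,D(\pi^*\|\widehat\pi)$. Every symmetric classifier has expected error at least $1-E\max_j\pi_j^*$. The error of $\arg\max_j\widehat\pi_j$ exceeds this by at most $E\|\pi^*-\widehat\pi\|_1$. The inequalities of Pinsker and Jensen complete the proof. ∎
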